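# When Do Evenly Spaced Data Determine a Real Period?

Claude

*Autonomous unpublished manuscript*

A periodic function of unknown shape and unknown real period greater than 2 is observed at times $1,\dots,n$ in standard Gaussian white noise. Suppose that the shape has norm at most $n$ and degree at most $m\ge(\log n)^{20}$, and is separated by a bounded margin $\delta$ from all shapes with a shorter period. Its harmonics may be missing or aliased. We show that if $n\delta^2\ge C\sqrt{m\log n}$ and $m^3=o(\delta n^{3/2})$, then the frequency can be estimated consistently, uniformly in the shape, outside a set of frequencies of vanishing measure. Both conditions are necessary, apart from the value of $C$. When they hold, the parametric rate is attained up to an arbitrarily slowly growing factor. When $m^3/(\delta n^{3/2})\to\infty$, no estimator asymptotically improves on a guess. For shapes of Sobolev smoothness $\beta>1/2$, the critical margin is the larger of $(\sqrt{\log n}/n)^{2\beta/(4\beta+1)}$ and $n^{-3\beta/(2\beta+6)}$, so aliasing determines it exactly when $\beta<9/8$. We also give nearly matching Diophantine conditions for an individual period to admit a short, uniformly valid confidence interval.

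KEY WORDS: Aliasing; Diophantine approximation; Fundamental frequency; Minimax separation rate; Periodogram.

## 1. INTRODUCTION

Most time series are recorded at regular intervals, and the period of a natural cycle is seldom a whole number of those intervals. This article asks when such a period can be recovered if the shape of the cycle is unknown. The model is

$$Y_t=f(\alpha t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1}$$

where $f$ is a real function with period 1, $\alpha\in(0,1/2)$, and the errors are independent $N(0,1)$ variables. The period to be estimated is $1/\alpha$. Write $e(x)=e^{2\pi ix}$ and $f(x)=\sum_kc_ke(kx)$, and let $\|x\|$ be the distance from $x$ to the nearest integer. The *margin* $\Delta(f)$ is defined by

$$\Delta(f)^2=\inf_{\ell\ge2}\ \sum_{k\ge1,\ \ell\nmid k}|c_k|^2 .$$

Thus $\sqrt2\,\Delta(f)$ is the $L^2$ distance from $f$ to the functions with a shorter period. Uniform estimation is impossible without a lower bound on it.

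Our starting point is the work of Sun, Hart, and Genton (2012). Citing the warning of Hall (2008) that even spacing makes many periods impossible to estimate, they estimated the integer period of the sampled sequence instead. They also explained why the periodogram method of Quinn and Thomson (1991) does not settle the real-period problem. With $m$ harmonics, that method requires a period of at least $2m$, so that nothing is aliased, and it requires most of the harmonics to be present.

Their example is $f(x)=2\cos(4\pi x)+\cos(6\pi x)$ with period 8, a shape with two harmonics and no fundamental. The shape $\cos(2\pi x)+2\cos(4\pi x)$ with period $8/3$ produces exactly the same samples. One might expect this ambiguity to be confined to a few rational periods. We show that in the presence of noise it spreads to nearly all periods at a definite threshold, and that shapes with two harmonics determine this threshold.

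The threshold can be anticipated as follows. A spectral line of amplitude $\delta$ can be located to within about

$$\rho=\delta^{-1}n^{-3/2}\tag{2}$$

(Hannan 1973). Two lines that are harmonics $k$ and $l$ of one frequency define a point on the curve $\{(k\alpha,l\alpha)\}$ in the two-dimensional torus. For $k,l\le m$ there are about $m^2$ such curves, each of length about $m$. Thickened by $\rho$, they have total area about $m^3\rho$, so they should begin to overlap substantially when $m^3\rho$ is of order 1.

We prove that this count is correct and that no more complicated shape causes an earlier failure, provided the signal is above the detection limit. For a fixed margin and all but a vanishing proportion of frequencies, the restriction that $m$ be at most half the period can therefore be replaced by $m=o(\sqrt n)$. No method allows more. For Sobolev classes the result gives a separation rate with a change of regime at smoothness $9/8$.

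Semiparametric period estimation was developed for continuous observation by Golubev (1988) and Castillo (2007), and for a discretized version of that model by Gassiat and Lévy-Leduc (2006). Random observation times were treated by Hall, Reimann, and Rice (2000), Hall and Li (2006), and Lévy-Leduc, Moulines, and Roueff (2008). These articles concern consistency and precision for a fixed shape, or for a smooth class with a fixed margin. Vogt and Linton (2014) extended the integer-period theory to series with a trend. Rader (1977) and Ansmann (2015) used Farey fractions to search over real periods in regularly sampled waveforms. To our knowledge, the threshold at which aliasing and noise together destroy the period has not been determined before.

Section 2 defines the estimator. Section 3 gives the thresholds, and Section 4 treats individual periods and confidence intervals. Section 5 contains concluding remarks. All proofs are in the Appendix.

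## 2. METHODOLOGY

Fix a number of harmonics $m$, and put

$$h=(\log n)^3/n,\qquad \tau=\sqrt{m\log n}.$$

For an integer $M\ge1$, let

$$\mathcal S_M=\{\alpha\in(0,1/2):\ \|D\alpha\|\ge20h\ \text{ for } D=1,\dots,2M\}.$$

These are the frequencies whose first $M$ harmonics remain separated after aliasing. The candidates for the estimate are the points of $\mathcal S_m$.

### 2.1 Fit and Empirical Margin

Let $N=2\lfloor n/6\rfloor$. Let $\phi(x)=\exp[-1/\{x(1-x)\}]$ on $(0,1)$, with $\phi=0$ elsewhere. Take weights $w_t\propto\phi(t/N)$ with $\sum_{t=1}^Nw_t^2=1$. Their sum $B=\sum_tw_t$ is of exact order $\sqrt n$. The tapered transforms of three consecutive blocks of data are

$$J_i(\omega)=\sum_{t=1}^Nw_tY_{t+(i-1)N}\,e\{-(t-N/2)\omega\},\qquad i=1,2,3 .$$

Define

$$Q(\alpha)=\sum_{k=1}^m\{|J_1(k\alpha)|^2-1\},\qquad Q_\ell(\alpha)=\sum_{1\le k\le m,\ \ell\nmid k}\{|J_1(k\alpha)|^2-1\},\qquad \Pi(\alpha)=\min_{\ell\ge2}Q_\ell(\alpha).$$

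The criterion $Q$ is a tapered form of the one used by Quinn and Thomson (1991). At the true frequency, $\Pi/B^2$ estimates the squared margin.

### 2.2 Validating the Peaks

The criterion $Q$ has random fluctuations that grow with $m$, and these can hide the small difference between the true frequency and a competitor. We therefore check the positions of the large peaks separately. The first block selects and ranks the peaks, and the other two measure their frequencies.

Let $\omega_1$ maximize $|J_1|$ on $[4h,1/2]$. Recursively, let $\omega_r$ maximize it over the points of that interval at distance at least $4h$ from $\omega_1,\dots,\omega_{r-1}$. Put $A_r=|J_1(\omega_r)|$, and retain only the peaks with $A_r\ge\log n$. For a tuning constant $z\ge1$, define

$$\hat\nu_r=\omega_r+\frac{\arg\{J_3(\omega_r)\overline{J_2(\omega_r)}\,e(-N\omega_r)\}}{2\pi N},\qquad d_r=\frac{z\,r^{1/8}}{nA_r},$$

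using the principal value of the argument. Measuring frequency by the advance in phase between blocks is an old device (Flanagan and Golden 1966). The tolerances $d_r$ increase with $r$.

A candidate $\alpha$ *fits the peaks* if, for every retained $r$ and every $1\le|k|\le m$,

$$\|k\alpha-\omega_r\|<2h\quad\text{implies}\quad\|k\alpha-\hat\nu_r\|\le d_r .$$

### 2.3 The Estimator

Given a slack $s>0$, call $\alpha\in\mathcal S_m$ *admissible* if it fits the peaks and $Q(\alpha)\ge\max_{\mathcal S_m}Q-s$. The admissible set is compact. The estimator $\hat\alpha$ maximizes $\Pi$ over this set, and equals $1/4$ if the set is empty. All ties are resolved by taking the smallest point.

Choosing among near-maximizers of a harmonic sum goes back to Golubev (1988). The usual choice is the shortest period. Under aliasing a false period can be shorter than the true one, so we choose the largest empirical margin.

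## 3. ASYMPTOTIC PROPERTIES AND THRESHOLDS

For a class $\mathcal F$ of shapes, define

$$R_n(\mathcal F,\eta)=\inf_{\tilde\alpha}\ 2\int_0^{1/2}\sup_{f\in\mathcal F}P_{\alpha,f}(|\tilde\alpha-\alpha|>\eta)\,d\alpha ,$$

where the infimum is over all estimators. This risk tends to 0 if and only if some estimator succeeds, uniformly in the shape, outside a set of frequencies of vanishing measure. A few troublesome rational periods do not affect it. For $\eta<1/4$, the constant guess $\tilde\alpha=1/4$ has risk $1-4\eta$.

Let $\mathcal T(m,\delta)$ be the class of real trigonometric polynomials of degree at most $m$ with $\Delta(f)\ge\delta$ and $\|f\|_2\le n$. Both $m$ and $\delta$ may depend on $n$, and $\rho$ is always given by (2).

*Theorem 1.* Suppose that $m\ge(\log n)^{20}$ and that $\delta$ is bounded. Write $\mathcal T=\mathcal T(m,\delta)$. There are absolute constants $C,c>0$ with the following properties.

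(a) If $n\delta^2\ge C\sqrt{m\log n}$ and $m^3\rho\to0$, then $R_n(\mathcal T,z_n\rho)\to0$ for every sequence $z_n\to\infty$.

(b) If $n\delta^2\le c\sqrt{m\log n}$, or if $m^3\rho\to\infty$, then $R_n(\mathcal T,\eta)\to1-4\eta$ for every fixed $\eta\in(0,1/4)$.

(c) If $\liminf m^3\rho>0$, then $\liminf R_n(\mathcal T,1/20)>0$.

The estimator of Section 2 attains (a) with a slack that does not depend on $\delta$, provided $z$ grows slowly enough. The order $\rho$ cannot be improved even for a single sinusoid. Away from the boundaries, then, the problem is either as easy as the parametric one or hopeless. For fixed $\delta$, consistency is possible if and only if $m=o(\sqrt n)$.

We next allow infinitely many harmonics. Let $\mathcal H(\beta,\delta)$ consist of the continuous shapes with $|c_0|\le1$, $\sum_{k\ge1}k^{2\beta}|c_k|^2\le1$, and $\Delta(f)\ge\delta$. Put

$$\delta_{\rm det}=\left(\frac{\sqrt{\log n}}n\right)^{2\beta/(4\beta+1)},\qquad \delta_{\rm alias}=n^{-3\beta/(2\beta+6)} .$$

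*Theorem 2.* Fix $\beta>1/2$, let $0<\delta\le1$, and write $\mathcal H=\mathcal H(\beta,\delta)$. There are constants $C,c>0$, depending only on $\beta$, with the following properties.

(a) If $\delta\ge C\delta_{\rm det}$ and $\delta/\delta_{\rm alias}\to\infty$, then $R_n(\mathcal H,z_n\rho)\to0$ for every sequence $z_n\to\infty$.

(b) If $\delta\le c\,\delta_{\rm det}$, or if $\delta/\delta_{\rm alias}\to0$, then $R_n(\mathcal H,\eta)\to1-4\eta$ for every fixed $\eta\in(0,1/4)$.

(c) If $\delta=O(\delta_{\rm alias})$, then $\liminf R_n(\mathcal H,1/20)>0$.

The rate $\delta_{\rm det}$ has the familiar form of a nonparametric testing rate (Ingster and Suslina 2003), with a logarithm for the search over frequencies. The two exponents agree at $\beta=9/8$, where both equal $9/22$. For $\beta\ge9/8$ the critical margin is $\delta_{\rm det}$, and for $1/2<\beta<9/8$ it is larger by a power of $n$. At $\beta=1$, for example, the exponent is $3/8$ instead of $2/5$. For $\beta<3/4$ the critical margin even exceeds $n^{-\beta/(2\beta+1)}$, the usual rate for estimating an entire regression curve.

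## 4. INFERENCE FOR AN INDIVIDUAL PERIOD

The exceptional frequencies can be described explicitly. For $\gamma>0$, let

$$\mathcal D_\gamma=\{\alpha\in(0,1/2):\ \|D\alpha\|\ge m\gamma\ \text{ for }D=1,\dots,4m^2\},$$

$$\mathcal G_\gamma=\{\alpha\in\mathcal D_\gamma:\ \|D\alpha\|\ge100mh\ \text{ for }D=1,\dots,2m\}.$$

Define a confidence interval $I$ as follows. If some admissible $\alpha\in\mathcal G_\gamma$ has $\Pi(\alpha)\ge B^2\delta^2/2$, take the smallest such $\alpha$ and put $I=[\alpha-\gamma,\alpha+\gamma]$. Otherwise put $I=(0,1/2)$.

*Theorem 3.* There are positive absolute constants $K,K_1,C,c$ such that the following holds for all large $n$. Suppose that $m\ge(\log n)^{20}$, $n\delta^2\ge K_1\tau$, and $z\ge1$. Set $s=K\tau$, $\gamma=Kz\rho$, and $\pi_n=C(n^{-1}+e^{-cz^2})$. Let the true frequency be $\alpha_0$, and let $f\in\mathcal T(m,\delta)$.

(a) If $\alpha_0\in\mathcal S_m\cap\mathcal D_\gamma$, then $P(|\hat\alpha-\alpha_0|\ge\gamma)\le\pi_n$.

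(b) For every $\alpha_0\in(0,1/2)$, $P(\alpha_0\in I)\ge1-\pi_n$. If $\alpha_0\in\mathcal G_\gamma$, then $I$ has length $2\gamma$ with probability at least $1-\pi_n$.

The coverage in (b) needs no assumption on the frequency, and for fixed $z$ the short interval has length $o(1/n)$. Both conditions defining $\mathcal G_\gamma$ are close to necessary.

*Theorem 4.* Suppose that $(\log n)^{20}\le m\le n$ and that $\delta$ is bounded. For each $\epsilon>0$ there is $c>0$ such that the following holds for large $n$. Let $\alpha\in(0,1/2)$ satisfy either

(i) $\|D\alpha\|\le cm\rho$ for some $1\le D\le m^2/2$, or

(ii) $\|D\alpha\|\le m/(100n)$ for some $1\le D\le m/(\log n)^3$.

Then there are $f,g\in\mathcal T(m,\delta)$ and $\alpha'\in(0,1/2)$ with $|\alpha'-\alpha|\ge c/n$ such that $P_{\alpha,f}$ and $P_{\alpha',g}$ are within $\epsilon$ in total variation.

Under this $(\alpha,f)$, any interval with uniform coverage $1-\epsilon$ has length at least $c/n$ with probability at least $1-3\epsilon$. Condition (i) matches the definition of $\mathcal D_\gamma$ up to a constant factor in $m$. Condition (ii) matches the additional requirement in $\mathcal G_\gamma$ up to a factor of order $(\log n)^3$ in $m$.

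Theorem 3 also shows that the condition on $m^3\rho$ comes from the sampling grid. Let $\sqrt n\le m\le n$. Suppose that the same stretch of time is sampled $8m^2$ times as often, with noise variance $8m^2$, so that the total signal-to-noise ratio is unchanged. After rescaling, this is model (1) with $8m^2n$ observations, in which $\alpha$ and $\rho$ have both been divided by $8m^2$. The first $4m^2$ multiples of the rescaled frequency do not wrap around the circle. For fixed $\alpha$ and $z$, Theorem 3(a) then applies for all large $n$ under the single condition $n\delta^2\ge C\sqrt{m\log n}$.

## 5. CONCLUDING REMARKS

Even spacing limits the estimation of a real period, and we have found the order of that limit. Within it, all but a vanishing proportion of periods can be recovered, however many of their harmonics are aliased or absent. Well beyond it, the worst-case risk is that of a guess.

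The results are theoretical. We have assumed independent Gaussian errors of known variance, and have not optimized the constants or the powers of $\log n$ for use with short series. The estimator in Theorem 2 is tuned using $\beta$ and $\delta$. We have not determined the limiting risk when $m^3\rho$ tends to a positive constant, and a logarithmic gap remains between Theorems 3 and 4.

## APPENDIX: PROOFS OF THEOREMS 1–4

Throughout, $n$ is large. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line and do not depend on $K$. We use three standard facts.

The first is the large sieve inequality (Montgomery 1978). If the points $\xi_i$ are $d$-separated modulo 1, then

$$\sum_i\Big|\sum_{t=1}^nx_te(t\xi_i)\Big|^2\le(n+d^{-1})\sum_t|x_t|^2 .\tag{A.1}$$

The transposed matrix obeys the same bound.

Second, the total variation distance between $N(\mu,I)$ and $N(\mu',I)$ is at most $|\mu-\mu'|/2$. Hence, moving the frequency of a term $2\delta\cos(2\pi\nu t)$ in the mean by $x$ changes the law of the data by at most

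$$2\pi|x|/\rho\tag{A.2}$$

in total variation.

Third, $\phi$ and $\phi^2$ belong to the Gevrey class of order 2, so their Fourier transforms are $O\{\exp(-c|\xi|^{1/2})\}$. Define the real, even, 1-periodic function $W(x)=B^{-1}\sum_tw_te\{(t-N/2)x\}$. Then

$$|W(x)|+\Big|\sum_tw_t^2e(tx)\Big|\le n^{-100}\ \text{ if }\|x\|\ge h,\qquad 1-W(x)^2\asymp\min(1,n^2\|x\|^2).\tag{A.3}$$

The first bound follows by Poisson summation. For the second, write $1-W(x)^2=2E\sin^2\{\pi(U-U')x\}$, where $U,U'$ are independent with probabilities $w_t/B$. These probabilities are at least $c/n$ on the middle half of $\{1,\dots,N\}$, so the lower bound follows from the one for a uniform distribution. The upper bound is immediate.

We begin with a counting lemma. Call a set of integer pairs $(k,j)$ *reducible* if some $\ell\ge2$ divides all its first coordinates or all its second coordinates. The empty set is reducible.

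*Lemma 1.* Let $\alpha,\alpha_0\in(0,1/2)$ satisfy $|\alpha-\alpha_0|\ge\gamma$, with at least one of them in $\mathcal D_\gamma$. Let $0<\eta<1/(4m)$. Any irreducible set of pairs with

$$1\le|k|\le m,\qquad1\le j\le m,\qquad\|k\alpha-j\alpha_0\|\le\eta$$

has at most $18\eta/\gamma$ elements.

*Proof.* Consider the lattice

$$\Lambda=\{(k,j,x):\ k,j\in\mathbb Z,\ x\in k\alpha-j\alpha_0+\mathbb Z\}$$

with the norm $\max(|k|/m,|j|/m,|x|/\eta)$. The given pairs lift to distinct nonzero points of $\Lambda_1$, the set of lattice points of norm at most 1. Let $(u,v,y)$ be a shortest nonzero lattice vector, and let $\lambda\le1$ be its norm.

To each lattice point attach the integer $D=kv-ju$. Modulo 1,

$$D\alpha\equiv vx-jy,\qquad D\alpha_0\equiv ux-ky .$$

On $\Lambda_1$ we therefore have $|D|\le2m^2$ and $\|D\alpha\|,\|D\alpha_0\|\le2\lambda m\eta$.

Suppose that two points of $\Lambda_1$ have the same $D$. For their difference, $vx-jy$ and $ux-ky$ are integers of modulus at most $4m\eta<1$, and so vanish. The difference is then parallel to $(u,v,y)$, and by minimality it is an integer multiple of that vector. Each value of $D$ is thus taken at most $1+2/\lambda\le3/\lambda$ times on $\Lambda_1$.

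Suppose first that $D$ takes a nonzero value on $\Lambda_1$. The definition of $\mathcal D_\gamma$ gives $2\lambda\eta\ge\gamma$. It also shows that the points $D\alpha$, or else the points $D\alpha_0$, are $m\gamma$-separated. Hence $D$ takes at most $1+4\lambda\eta/\gamma\le6\lambda\eta/\gamma$ values, and $\#\Lambda_1\le18\eta/\gamma$.

Otherwise every point of $\Lambda_1$ is a multiple of $(u,v,y)$. Irreducibility forces $|u|=|v|=1$, so $|y|\ge\min\|\alpha\pm\alpha_0\|=|\alpha-\alpha_0|\ge\gamma$. At most $\eta/\gamma$ of these multiples have $j\ge1$ and lie in $\Lambda_1$. ■

The next results use the following condition on the true frequency $\alpha_0$ and shape $f$.

(H) For some $M\ge m$, the degree of $f$ is at most $M$ and $\alpha_0\in\mathcal S_M$. Also, $\|f\|_2\le n$ and $m\ge(\log n)^{20}$.

The points $0,\alpha_0,\dots,2M\alpha_0$ are then $20h$-separated, so $Mh\le1/40$.

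Write $J_i=S_i+Z_i$ for the decomposition into signal and noise, and put $a_j=Bc_je(Nj\alpha_0/2)$. Then

$$S_i(\omega)=\sum_{|j|\le M}a_j\,e\{(i-1)Nj\alpha_0\}\,W(j\alpha_0-\omega).$$

We refer to $j\alpha_0$ as line $j$, and to $|a_j|^2$ as its energy. By (A.3), the lines farther than $h$ from $\omega$ contribute $O(n^{-90})$ in total.

For $\alpha\in\mathcal S_m$, call $(k,j)$ a *match* if $1\le|k|\le m$, $1\le j\le M$, and $\|k\alpha-j\alpha_0\|\le h$. By separation, each $j$ and each $|k|$ occurs in at most one match, and no $k\alpha$ is within $h$ of line 0. For a match, put $x_j=k\alpha-j\alpha_0$ and $W_j=W(x_j)$. For unmatched $j$, put $x_j=0$ and $W_j=0$. Define

$$\Psi(\alpha)=\sum_{j=1}^M|a_j|^2(1-W_j^2),\qquad \Gamma_\ell(\alpha)=\sum_{\text{matches with }\ell\nmid k}|a_j|^2W_j^2,$$

and let $Q^*=\sum_{j=1}^M\{|a_j|^2+2\operatorname{Re}\bar a_jZ_1(j\alpha_0)\}$, which does not depend on $\alpha$.

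*Lemma 2.* Let $m\ge(\log n)^{20}$. With probability at least $1-C/n$, simultaneously for all $\alpha\in\mathcal S_m$ and $\ell\ge2$,

$$\max_i\sup_\omega|Z_i(\omega)|\le C\sqrt{\log n},\qquad\Big|\sum_{1\le k\le m,\ \ell\nmid k}\{|Z_1(k\alpha)|^2-1\}\Big|\le C\tau .\tag{A.4}$$

Under (H), the event can be chosen so that also

$$\tfrac12\Psi(\alpha)-C\tau\le Q^*-Q(\alpha)\le2\Psi(\alpha)+C\tau,\tag{A.5}$$

$$|Q_\ell(\alpha)-\Gamma_\ell(\alpha)|\le\tfrac14\Gamma_\ell(\alpha)+C\tau .\tag{A.6}$$

*Proof.* Only $\ell\le m+1$ need be considered, and $\ell=m+1$ gives the full sum. We may assume that $\mathcal S_m$ is nonempty, so that $m\le n$. Each linear or quadratic form in $\varepsilon$ used below has coefficients with Lipschitz constant at most $n^{10}$ in $\alpha$ or $\omega$. We apply its tail bound at level $n^{-30}$ on an $n^{-20}$-net. On the event $|\varepsilon|\le n$, the bound extends to all points with an additive error of at most 1.

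The first part of (A.4) is the Gaussian tail bound. For the second, write $\sum|Z_1(k\alpha)|^2=\varepsilon^T\Sigma\varepsilon$. The matrix $\Sigma$ is positive semidefinite, its trace is the number of summands, and $\|\Sigma\|_{\rm op}\le C$ by (A.1) and $w_t^2\le C/n$. Now use the inequality of Laurent and Massart (2000),

$$P\big(|\varepsilon^T\Sigma\varepsilon-\operatorname{tr}\Sigma|>2\sqrt{x\operatorname{tr}\Sigma^2}+2x\|\Sigma\|_{\rm op}\big)\le2e^{-x}.$$

Since the data are real, the terms of $Q$ are unchanged when $k$ is replaced by $-k$. Expanding the squares and using (A.4) gives $Q^*-Q(\alpha)=\Psi(\alpha)+2\operatorname{Re}G(\alpha)+O(\tau)$, where

$$G(\alpha)=\sum_{j=1}^M\bar a_jZ_1(j\alpha_0)-\sum_{k=1}^m\overline{S_1(k\alpha)}Z_1(k\alpha).$$

Apart from a linear form with variance $o(1)$, $\operatorname{Re}G(\alpha)$ equals $\operatorname{Re}\sum_j\bar a_jU_j$, where

$$U_j=Z_1(j\alpha_0)-W_jZ_1(j\alpha_0+x_j).$$

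For matched $j$, both $(1-W_j)^2$ and $E|Z_1(j\alpha_0)-Z_1(j\alpha_0+x_j)|^2$ are at most $C\min(1,n^2\|x_j\|^2)$. Thus $E|U_j|^2\le C(1-W_j^2)$ by (A.3), and this also holds for unmatched $j$. For $j\ne j'$, (A.3) gives $|EU_j\bar U_{j'}|\le4n^{-100}$.

It follows that $\operatorname{var}\{\operatorname{Re}G(\alpha)\}\le C\Psi(\alpha)+1$. Hence, uniformly in $\alpha$,

$$|2\operatorname{Re}G(\alpha)|\le C\sqrt{\{\Psi(\alpha)+1\}\log n}\le\tfrac12\Psi(\alpha)+C\log n .$$

This proves (A.5). Similarly, the cross term in $Q_\ell(\alpha)$ has variance at most $C\Gamma_\ell(\alpha)+1$ by (A.1), which gives (A.6). ■

*Lemma 3.* Assume (H), and put $\nu_j=\|j\alpha_0\|$. With probability at least $1-C(n^{-1}+e^{-cz^2})$, the retained peaks correspond to distinct indices $j(r)\ge1$ such that

$$|\omega_r-\nu_{j(r)}|\le1/n,\qquad A_r^2/2\le|a_{j(r)}|^2\le2A_r^2,\qquad|\hat\nu_r-\nu_{j(r)}|\le d_r .$$

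Moreover, every $j\ge1$ with $|a_j|\ge2\log n$ is among the $j(r)$.

*Proof.* The points $\nu_1,\dots,\nu_M$ are $20h$-separated and lie in $[20h,1/2-10h]$. On (A.4), each retained $\omega_r$ is within $h$ of one of them, say $\nu=\nu_{j(r)}$. Different peaks belong to different lines, because peaks are at least $4h$ apart.

The point $\nu$ was still available when $\omega_r$ was chosen. With $a=a_{j(r)}$, this gives

$$|a|-C\sqrt{\log n}\le A_r\le|a|\,|W(\nu-\omega_r)|+C\sqrt{\log n}.$$

As $A_r\ge\log n$, both $|a|/A_r$ and $|W(\nu-\omega_r)|$ tend to 1 uniformly. By (A.3), $n|\nu-\omega_r|=o(1)$. A line with $|a_j|\ge2\log n$ and no peak would still be available when the search stopped, with $|J_1(\nu_j)|\ge\log n$, which is impossible.

For a complex number $a'$ with $|a'|\ge A_r/2$ we can now write

$$J_2(\omega_r)=a'(1+\zeta_2),\qquad J_3(\omega_r)=a'e(N\nu)(1+\zeta_3),$$

where $|\zeta_i|\le2\{|Z_i(\omega_r)|+1\}/A_r=o(1)$. All the angles entering $\hat\nu_r$ are $o(1)$, and so

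$$|\hat\nu_r-\nu|\le C\{|Z_2(\omega_r)|+|Z_3(\omega_r)|+1\}/(nA_r).$$

The peaks and their ranks are independent of $Z_2$ and $Z_3$. The probability that the right side exceeds $d_r$ for some $r$ is therefore at most $\sum_rC\exp(-cz^2r^{1/4})\le Ce^{-cz^2}$. ■

*Lemma 4.* Assume (H) and $\Delta(f)\ge\delta$. Put $\mathcal E=B^2\delta^2$, $T=\sum_{j>m}|a_j|^2$, and $\gamma=Kz\rho$. Suppose that

$$K(\tau+T)\le s\le\mathcal E/K ,$$

where $K$ is a sufficiently large absolute constant. On the events of Lemmas 2 and 3:

(i) $\alpha_0$ is admissible and $\Pi(\alpha_0)\ge\mathcal E/2$.

(ii) If $\alpha$ is admissible, $\Pi(\alpha)\ge\mathcal E/2$, and either $\alpha$ or $\alpha_0$ is in $\mathcal D_\gamma$, then $|\alpha-\alpha_0|<\gamma$.

*Proof.* We have $\Psi(\alpha_0)=T$ and $\Gamma_\ell(\alpha_0)\ge\mathcal E-T$. By (A.5), $Q(\alpha_0)\ge\max Q-2T-C\tau\ge\max Q-s$. By (A.6), $\Pi(\alpha_0)\ge\mathcal E/2$. If $\|k\alpha_0-\omega_r\|<2h$, separation implies $k\alpha_0\equiv\nu_{j(r)}$, so $\alpha_0$ fits the peaks by Lemma 3. This proves (i).

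For (ii), suppose that $|\alpha-\alpha_0|\ge\gamma$. Let $\mathcal M$ be the set of matches with $j\le m$, and assign energy $|a_j|^2$ to $(k,j)$. We obtain a contradiction in three steps.

*Step 1: Removing any reducible subset from $\mathcal M$ leaves energy at least $\mathcal E/4$.* Since $Q(\alpha)\ge Q(\alpha_0)-s$, (A.5) gives $\Psi(\alpha)\le2s+4T+C\tau\le3s$. Therefore

$$\sum_{j\ge1\text{ not occurring in }\mathcal M}|a_j|^2\le\Psi(\alpha)+T\le4s\le\mathcal E/2 .\tag{A.7}$$

Fix $\ell\ge2$. By (A.7) and $\Delta(f)\ge\delta$, the pairs in $\mathcal M$ with $\ell\nmid j$ have total energy at least $\mathcal E/2$. By (A.6) and $\Pi(\alpha)\ge\mathcal E/2$, we have $\Gamma_\ell(\alpha)\ge\mathcal E/3$. The pairs in $\mathcal M$ with $\ell\nmid k$ thus have total energy at least $\mathcal E/3-T\ge\mathcal E/4$. This proves the assertion, and in particular $\mathcal M$ is irreducible.

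*Step 2: The pairs without a retained peak have little energy.* Lemma 1 gives

$$\#\mathcal M\le18h/\gamma\le(C/K)(\log n)^3\sqrt{\mathcal E}.$$

A pair without a peak has energy at most $4(\log n)^2$. Since $\mathcal E\ge\tau\ge(\log n)^{10}$, these pairs have total energy at most $\mathcal E/10$.

*Step 3: So do the other pairs, apart from a reducible set.* List the pairs in $\mathcal M$ that have peaks, in the order of their ranks $r_1<r_2<\cdots$. Let $\mathcal M_i$ consist of the first $i$ of them. Let $i_0\ge0$ be the largest index for which $\mathcal M_{i_0}$ is reducible.

Fix $i>i_0$, and write $r=r_i$ and $y=\mathcal E/A_r^2$. Because $\alpha$ fits the peaks and the tolerances increase, Lemma 3 shows that every pair in $\mathcal M_i$ has $\|k\alpha-j\alpha_0\|\le\min(h,2d_r)$. By Lemma 1,

$$i\le36d_r/\gamma\le(C/K)\,r^{1/8}y^{1/2}.\tag{A.8}$$

The other $r-i$ peaks among the first $r$ belong to lines outside $\mathcal M$, each with energy at least $A_r^2/2$. Hence $r-i\le y$ by (A.7).

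If $r>4y$, these two bounds would give $r<r/4+(C/K)r^{5/8}$, which is false for large $K$. Thus $r\le4y$, and (A.8) gives $i\le(C/K)y^{5/8}$. Equivalently,

$$A_{r_i}^2\le\mathcal E\{C/(Ki)\}^{8/5}.$$

The series in $i$ converges, so the pairs with $i>i_0$ have total energy at most $\mathcal E/10$ when $K$ is large.

By Steps 2 and 3, removing $\mathcal M_{i_0}$ from $\mathcal M$ leaves energy at most $\mathcal E/5$. This contradicts Step 1. ■

*Proof of Theorem 3.* Take $M=m$, so that $T=0$, and choose $K_1$ so that $\mathcal E\ge K^2\tau$. Part (a) follows from Lemma 4, since $\Pi(\hat\alpha)\ge\Pi(\alpha_0)$. The same lemma proves both assertions in (b) when $\alpha_0\in\mathcal S_m$, a set that contains $\mathcal G_\gamma$.

Suppose now that $\alpha_0\notin\mathcal S_m$, so that $\|D\alpha_0\|<20h$ for some $1\le D\le2m$. Fix $\alpha\in\mathcal G_\gamma$ and put $x=D\alpha$. Then $\|x\|\ge100mh$. Dirichlet's approximation theorem and the definition of $\mathcal G_\gamma$ also give $100mh\le1/(2m)$.

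Let $\mathcal K$ be the set of $k\in\{1,\dots,m\}$ such that $\|k\alpha-j\alpha_0\|\le h$ for some $|j|\le m$. For $k\in\mathcal K$ there is an integer $p_k$ with $|kx-p_k|\le22mh$. For $k,k'\in\mathcal K$,

$$|k'p_k-kp_{k'}|\le44m^2h<1 .$$

All the fractions $p_k/k$ are therefore equal. Their reduced denominator $\ell$ divides every $k\in\mathcal K$, and $\ell\ge2$ because $\|x\|>22mh$. If $\mathcal K$ is empty, take $\ell=2$.

For $\ell\nmid k$ we have $S_1(k\alpha)=O(n^{-90})$. On (A.4), then, $\Pi(\alpha)\le Q_\ell(\alpha)\le C\tau<\mathcal E/2$. This holds for all $\alpha\in\mathcal G_\gamma$, so $I=(0,1/2)$. ■

*Proof of Theorem 1(a).* For each $D$, the set $\{\alpha\in(0,1/2):\|D\alpha\|<x\}$ has measure at most $x$. The complement of $\mathcal S_m\cap\mathcal D_\gamma$ thus has measure at most $40mh+4m^3\gamma$. The hypotheses imply $m=o(\sqrt n)$, so $mh\to0$. Apply Theorem 3(a) with $z\to\infty$ so slowly that $Kz\le z_n$ and $zm^3\rho\to0$. ■

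All shapes in the next three arguments are even. A frequency $\theta\in\mathbb R/\mathbb Z$ therefore gives the same data as $\alpha=\|\theta\|$.

*Proof of Theorem 1(b) when $m^3\rho\to\infty$.* Let $\theta$ be uniform on $\mathbb R/\mathbb Z$. Independently, let $(k,l)$ be uniform on the coprime pairs in $(m/2,m]^2$, of which there are at least $cm^2$. Take

$$f(x)=2\delta\{\cos(2\pi kx)+\cos(2\pi lx)\}.$$

Coprimality gives $f\in\mathcal T$. The conditional law of the data depends only on the point $X=(k\theta,l\theta)$ of the torus.

Choose integers $F$ with $F\rho\to\infty$ and $F/m^3\to0$. Let $U$ be an independent point of the torus whose coordinates are independent and have the Fejér density of order $F$. Each coordinate satisfies $P(\|U_i\|>x)\le C/(Fx)$, and so is $o_p(\rho)$. By (A.2), generating the data from $X+U$ instead of $X$ changes their joint law with $\theta$ by $o(1)$ in total variation. We make this change.

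Fix an integer $p\ne0$, and let $\psi$ be the density of the complex measure $E\{e(p\theta);X+U\in\cdot\}$. Its Fourier coefficient at $(a,b)$ vanishes unless $|a|,|b|\le F$, and has modulus at most $P(ak+bl=p)$. With $(k',l')$ an independent copy of $(k,l)$, Parseval's identity gives

$$\|\psi\|_2^2\le E\,\#\{(a,b):\ |a|,|b|\le F,\ ak+bl=ak'+bl'=p\}.$$

The two pairs coincide with probability at most $C/m^2$, and then there are at most $1+4F/m$ solutions.

If the pairs differ, then $D=kl'-lk'\ne0$ and there is at most one solution. It is nonzero and satisfies $aD=p(l'-l)$ and $bD=p(k-k')$, so it can exist only if $|D|\le|p|m$. Given $k,l,k'$, at most $4|p|+1$ values of $l'$ meet this requirement. Consequently

$$\big[E\,|E\{e(p\theta)\mid X+U\}|\big]^2=\|\psi\|_1^2\le\|\psi\|_2^2\le C\left(\frac F{m^3}+\frac{|p|}m\right)\to0 .$$

Any estimator $\tilde\alpha$ is conditionally independent of $\theta$ given $X+U$. Hence $E\,e\{p(\theta\pm\tilde\alpha)\}\to0$ for every $p\neq0$, and both $\theta+\tilde\alpha$ and $\theta-\tilde\alpha$ converge in law to the uniform distribution. It follows that

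$$P(|\tilde\alpha-\alpha|\le\eta)\le P(\|\theta-\tilde\alpha\|\le\eta)+P(\|\theta+\tilde\alpha\|\le\eta)\to4\eta .$$

This gives the lower bound on $R_n$, and the constant guess gives the upper bound. ■

*Proof of Theorem 1(b) when $n\delta^2\le c\tau$.* If $m>n^{2/3}$ along a subsequence, the preceding case applies there. We may therefore assume $m\le n^{2/3}$, so that the measure of $\mathcal S_m$ tends to $1/2$. We use the second-moment method of Ingster and Suslina (2003).

Fix an interval $V\subset(0,1/2)$. Draw $\alpha$ uniformly from $V\cap\mathcal S_m$, and let

$$f(x)=2\delta\sqrt{2/m}\,\sum_{k=1}^m\xi_k\cos(2\pi kx)$$

with independent random signs $\xi_k$. At least half of $1,\dots,m$ are not multiples of any given $\ell\ge2$, so $f\in\mathcal T$.

Write the mean vector as $X_\alpha\xi$. For an independent copy $(\alpha',\xi')$, put $G=X_\alpha^TX_{\alpha'}$. By (A.1), $\|G\|_{\rm op}\le Cn\delta^2/m\le1/2$. If the constant in the hypothesis is small enough, the Frobenius norm satisfies $\|G\|_{\rm F}^2\le m\|G\|_{\rm op}^2\le(\log n)/10$.

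The inequality $\cosh x\le e^{x^2/2}$ allows each sign vector in turn to be replaced by a standard Gaussian vector. Thus

$$E_{\xi,\xi'}\exp(\xi^TG\xi')\le\det(I-G^TG)^{-1/2}\le\exp\|G\|_{\rm F}^2 .$$

For $\alpha,\alpha'$ uniform on $(0,1/2)$, orthogonality of the cosines gives $E\|G\|_{\rm F}^2=16n\delta^4$. Our prior has a bounded density. The chi-square divergence of the mixture from the pure-noise law $P_0$ is therefore at most

$$E\big(e^{\|G\|_{\rm F}^2}-1\big)\le C_V\,n^{1/10}\,n\delta^4\le C_V\,n^{1/10}\,\frac{m\log n}n\to0 .$$

Now partition $(0,1/2)$ into intervals $V$ of fixed length $\lambda$, and let $\alpha$ be uniform on $(0,1/2)$. For any estimator,

$$P(|\tilde\alpha-\alpha|\le\eta)\le\sum_V2\lambda\,P_0\{\operatorname{dist}(\tilde\alpha,V)\le\eta\}+o(1)\le4\eta+4\lambda+o(1).$$

Letting $\lambda\to0$ completes the proof. ■

The remaining lower bounds use an explicit pair of shapes. Let $1\le D\le m^2/2$. For large $m$, at most two primes in $(m/2,m]$ divide $D$. For any other prime $q$ in that interval, write $D=ql+u$ with $0\le l<m$ and $1\le u<q$, and define

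$$f(x)=2\delta\{\cos(2\pi x)+\cos(2\pi lx)\},\qquad g(x)=2\delta\{\cos(2\pi qx)+\cos(2\pi ux)\}.\tag{A.9}$$

Both belong to $\mathcal T(m,\delta)$, because $f$ contains the fundamental and $\gcd(q,u)=1$.

*Proof of Theorem 1(c).* Suppose that $m^3\rho\ge c_0>0$. For each integer $D\in[m^2/4,m^2/2]$, fix a prime $q$ as in (A.9). Let $\mathcal U$ be the union of the arcs of radius $c_1m^{-4}$ around all reduced fractions with these denominators, where $0<c_1\le1$. The arcs are disjoint and there are at least $cm^4$ of them. The measure of $\mathcal U$ is thus bounded away from zero.

The map $\theta'=b/D+x\mapsto\theta=qb/D+x$ is a measure-preserving bijection of $\mathcal U$. Modulo 1,

$$q\theta'-\theta\equiv(q-1)x,\qquad u\theta'+l\theta\equiv(u+l)x .$$

Both discrepancies are at most $2c_1\rho/c_0$. By (A.2), $P_{\theta,f}$ and $P_{\theta',g}$ are within $1/2$ in total variation when $c_1$ is small.

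As $b$ runs over the units modulo $D$, the point $(q\pm1)b/D$ is uniform on the reduced fractions with denominator $D/\gcd(D,q\pm1)$. This denominator is at least $D/(m+1)$ and so tends to infinity. Such fractions become equidistributed, since the Ramanujan sums at each fixed nonzero argument are bounded. Hence, for at least one third of the units $b$, both $\|(q+1)b/D\|$ and $\|(q-1)b/D\|$ exceed $1/8$.

For those $b$, the frequencies $\|\theta\|$ and $\|\theta'\|$ differ by more than $1/10$. The probabilities of an error larger than $1/20$ under the two laws then sum to at least $1/2$. Integration over $\mathcal U$ gives $R_n(\mathcal T,1/20)\ge|\mathcal U|/12$. ■

*Proof of Theorem 2.* Constants may now depend on $\beta$. For (a), choose $\kappa\in(0,1/2)$ with $2\beta(1-\kappa)>1$, and let $M=\lfloor n^{1-\kappa}\rfloor$. The complement of $\mathcal S_M$ has measure $o(1)$.

Let $f_M$ be the Fourier sum of $f$ of degree $M$. For $\alpha_0\in\mathcal S_M$, apply the transposed form of (A.1) to each block $iM<k\le(i+1)M$. The triangle and Cauchy–Schwarz inequalities give

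$$\Big\{\sum_{t=1}^n(f-f_M)(\alpha_0t)^2\Big\}^{1/2}\le C\sqrt n\sum_{i\ge1}\Big(\sum_{iM<k\le(i+1)M}|c_k|^2\Big)^{1/2}\le C\sqrt n\,M^{-\beta}\to0 .$$

We may therefore replace $f$ by $f_M$ at a uniform cost of $o(1)$ in total variation.

Let $m$ be the smallest integer that is at least $\max\{(\log n)^{20},(C_1/\delta)^{1/\beta}\}$, with $C_1$ large. The hypotheses imply $m^3\rho\to0$, and hence $m\le M$. Also $\sum_{k>m}|c_k|^2\le\delta^2/C_1^2$, so $\Delta(f_M)\ge\delta/2$.

Apply Lemma 4 with $\delta/2$ in place of $\delta$ and with $s=\mathcal E/K$. A large $C_1$ ensures $T\le\mathcal E/(2K^2)$. The condition $\delta\ge C\delta_{\rm det}$, with $C$ large, then ensures $\tau\le\mathcal E/(2K^2)$. The conclusion follows as in Theorem 1(a).

For (b) and (c), take $m=\lfloor(2\delta)^{-1/\beta}\rfloor$, which is at least a positive power of $n$. The shapes used for Theorem 1(b) and (c) have $c_0=0$ and $\sum_{k\ge1}|c_k|^2\le4\delta^2$, so they belong to $\mathcal H$. Moreover,

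$$m^3\rho\asymp(\delta_{\rm alias}/\delta)^{1+3/\beta},\qquad n\delta^2/\tau\asymp(\delta/\delta_{\rm det})^{2+1/(2\beta)} .$$

Those proofs therefore give the stated lower bounds. ■

*Proof of Theorem 4.* We treat (ii) first. Write $\alpha=a/D+\theta$, where $a$ is an integer with $0\le a\le D$ and $|\theta|\le m/(100nD)$. For $p\in\{4D,8D\}$, put

$$\alpha'=\frac1p+\frac1{2np}.$$

One of these two choices has $|\alpha'-\alpha|\ge1/(16D)\ge1/(16n)$, and we fix it. Let $k_0=ap/D$ and $\xi=2n\theta-a/D$.

Let $\chi$ be a cutoff with values in $[0,1]$ that equals 1 on $[0,1/2]$ and is supported in $(-1/4,3/4)$. We obtain it by convolving an indicator with a rescaled copy of $\phi$. Let $G$ be the 1-periodization of $\chi(y)e(\xi y)$. Let $H$ be the 1-periodization of a multiple of $\phi(2y-1)$, scaled to have mean 3. Define

$$g_0(x)=2\delta\operatorname{Re}\{e(k_0x)G(px)+e(x)H(px)\}.$$

For $1\le t\le n$ we have $p\alpha't\equiv t/(2n)\in(0,1/2]$, where $H$ vanishes. Substitution gives $g_0(\alpha't)=2\delta\cos(2\pi\alpha t)$.

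Obtain $g$ from $g_0$ by truncating the Fourier series of $G$ and $H$ at degree $L=\lfloor m/p\rfloor-1$. The degree of $g$ is at most $m$. We have $L\ge m/(16D)\ge(\log n)^3/16$ and $|\xi|\le L/2$. The Fourier decay of $\phi$ therefore gives $\sup|g-g_0|\le n^{-10}$.

The coefficient of $e(x)$ in $g$ receives $3\delta$ from $H$, since $p\ge4$. It receives at most two terms from $G$, each of modulus at most $\delta$. Hence $\Delta(g)\ge\delta$, and also $\|g\|_2\le C\delta$. Together with $f(x)=2\delta\cos(2\pi x)$, this proves the theorem under (ii).

Under (i), write $D\alpha=a+x$, where $a$ is an integer and $|x|\le cm\rho$. For each prime $q$ allowed in (A.9), choose an integer $i$ with $a+ui\equiv0\pmod q$, and put $\theta_q=(\alpha+i)/q$. Modulo 1,

$$q\theta_q\equiv\alpha,\qquad u\theta_q+l\alpha\equiv x/q .$$

The first relation shows that $\|\theta_q\|\in(0,1/2)$. By (A.2), the laws $P_{\alpha,f}$ and $P_{\|\theta_q\|,g}$ are within $4\pi c$ in total variation. Choose $c\le\min\{\epsilon/(4\pi),1/200\}$. If $|\,\|\theta_q\|-\alpha|\ge c/n$ for some $q$, we are done.

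Otherwise, for every such $q$, one of $\|(q-1)\alpha\|$ and $\|(q+1)\alpha\|$ is at most $cm/n$. By the prime number theorem, this produces at least $m/(6\log m)$ distinct integers $v\in[1,m+1]$ with $\|v\alpha\|\le cm/n$. Two of them differ by some $D'$ with $1\le D'\le C\log m$. Then $\|D'\alpha\|\le m/(100n)$ and $D'\le m/(\log n)^3$, so case (ii) applies. ■
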